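# Bandit Learning Behind Two Bottlenecks: Minimax Regret under I.I.D. Contention and Congestion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A device that offloads video recognition observes one of $m$ wireless contention levels and one of $n$ cloud congestion levels, and then picks one of $N$ transmission settings. We ask what it gains from knowing that the recognition rate of each setting is the *minimum* of a wireless term and a cloud term. We assume that the pairs of levels are i.i.d. with an unknown joint law, and that no ordering of the levels is known. Up to logarithmic factors, the minimax regret over a known horizon $K$ is $\min\{K,\sqrt{NMK}\}$, where
$$M=\min\{mn,\ m+n+\sqrt{Nmn}\}.$$
The effective number of contexts therefore grows with the number of settings. For $m=n\ge\sqrt N$ and $K\ge NM$, the rate is $N^{3/4}\sqrt{nK}$, whereas general contextual bandit bounds give $N\sqrt{nK}$. We also show that exploring all settings equally often is polynomially wasteful. For infinitely many $m=n=N$, finding a near-optimal policy from such samples takes $n^{1/2-o(1)}$ times as many attempts as our algorithm needs.

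***Index Terms*—** contextual bandits, minimax regret, wireless contention, cloud congestion, bottleneck rewards

## 1. INTRODUCTION

A phone that has a face recognized remotely depends on two shared resources in series. Its frames must first cross a contended wireless network and then be analyzed by a congested server. Atan, Tekin, van der Schaar and Andreopoulos [1] model this as a contextual bandit. The device sees a contention level $t\in\mathcal T$ and a congestion level $g\in\mathcal G$, selects a setting $a\in\mathcal A$, and succeeds with probability $\pi(t,g,a)$. Their algorithm learns every pair $(t,g)$ separately, so its regret bound is proportional to $|\mathcal T||\mathcal G|$.

Their experiments suggest more structure. Contention limits how many frames arrive in time, and congestion limits how many are analyzed. Suppose that both limits act as caps, and that the recognition rate of each setting is nondecreasing in the number of analyzed frames. Then
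$$\pi(t,g,a)=\min\{u_a(t),\,v_a(g)\}\tag{1}$$
for unknown functions $u_a:\mathcal T\to[0,1]$ and $v_a:\mathcal G\to[0,1]$. This idealization is ours. As in [1], the levels are labels with no given order, and different settings may rank them differently.

Write $m=|\mathcal T|$, $n=|\mathcal G|$ and $N=|\mathcal A|$. Under (1), each setting has $m+n$ parameters instead of $mn$. Can the device then learn as if there were only $m+n$ contexts?

### 1.1. Relation to Prior Work

One minimax-optimal bandit algorithm per context [2] has regret $O(\sqrt{NmnK})$. For a finite class $\mathcal F$ of reward functions, Exp4 [3] and SquareCB [4] achieve $O(\sqrt{NK\ln|\mathcal F|})$. After discretizing (1), this is $\tilde O(N\sqrt{(m+n)K})$. These are the best previous guarantees that we know for (1).

Eluder-dimension bounds [5] do not improve on them. Starting from $u=v=0$, raising one row and one column changes a single entry of $\pi$, so the eluder dimension is at least $Nmn$. Classes with one function per arm are studied in [6], with guarantees that depend on further distributional coefficients. Factored bandits [7] factor the action rather than the context. Pacchiano, Lee and Brunskill [8] show that uniform sampling matches the finite-class bound for policy learning, and they construct a class on which adaptive sampling does better.

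Our proofs adapt several known ideas. Learning on a random induced subgraph and extending the result to all vertices comes from graph property testing [9]. Using a few vertices of a hidden set to settle their neighbors is the idea behind graph containers [10, 11]. The outer loop is phased elimination [12]. The lower bounds use the change-of-measure argument of [3] and an iterated form of the Ruzsa–Szemerédi construction [13, 14].

### 1.2. Contribution

For i.i.d. contexts and a known horizon, we determine the minimax regret of (1) for all $m$, $n$, $K$ and $N\ge2$, up to logarithmic factors (Theorems 1 and 2). The table omits these factors and takes $K\ge N^3$ in its last column.

| Approach | Effective number of contexts | Regret for $m=n=N$ |
|---|---|---|
| One bandit per context | $mn$ | $N^{3/2}\sqrt K$ |
| General function classes | $N(m+n)$ | $N^{3/2}\sqrt K$ |
| This paper (upper and lower bound) | $\min\{mn,\ m+n+\sqrt{Nmn}\}$ | $N^{5/4}\sqrt K$ |

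The answer to our question is therefore no. The extra term $\sqrt{Nmn}$ is the price of not knowing how each setting ranks the levels, and it disappears when the rankings are given (Corollary 1).

Theorem 3 concerns exploration by equal quotas, which is used in the exploration stage of [1]. For infinitely many $m=n=N$, the structure (1) reduces the quota required in the worst case by a factor of only $n^{o(1)}$.

## 2. FORMALISM, ALGORITHM AND ANALYSIS

We view $\mathcal T\times\mathcal G$ as a matrix with rows $t$ and columns $g$. The contexts $x_k=(t(k),g(k))$ are drawn i.i.d. from an unknown law $\mu$, which need not be a product law. After seeing $x_k$, the device selects $a_k\in\mathcal A=\{1,\dots,N\}$, where $N\ge2$. It then receives a fresh Bernoulli reward with mean $\pi(x_k,a_k)$, given by (1). Fix an optimal setting $a^*(x)$ for every $x$, and put $\pi^*(x)=\pi(x,a^*(x))$.

**Definition 1 (Regret).** For a known horizon $K$, the regret is
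$$R(K)=\mathbb E\sum_{k=1}^K\big(\pi^*(x_k)-\pi(x_k,a_k)\big).$$
The minimax regret is the infimum over algorithms of the supremum of $R(K)$ over $\mu$, $u$ and $v$. ∎

Throughout, $C$ denotes an absolute constant that may change from line to line. Put
$$L=\ln(2NKmn),\qquad D=m+n+\sqrt{Nmn},\qquad M=\min\{mn,D\}.$$
The integers $I=\lceil\sqrt{Nm/n}\,\rceil$ and $J=\lceil\sqrt{Nn/m}\,\rceil$ satisfy
$$IJ\ge N,\qquad nI\le D,\qquad mJ\le D.\tag{2}$$

### 2.1. Bottleneck-Oriented Contextual Learning

A row that is known to be good for setting $a$ serves as a probe. Playing $a$ in that row reveals either the value $v_a(g)$ or that $v_a(g)$ is also large. The procedure COLUMNS finds such rows and uses them to compute lower bounds $\hat v_a(g)$.

Its inputs are an accuracy $\eta\le1/2$, a stage length $\tau$, and sets $E_1,\dots,E_N$ that cover $\mathcal T\times\mathcal G$. Setting $a$ is *allowed* at $x$ if $x\in E_a$. The procedure lasts $O(L)$ *stages* of $\tau$ rounds each and plays only allowed settings. When no instruction applies, it plays any allowed setting and ignores the reward.

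Let $s=\lceil C_0L/\eta^2\rceil$, where $C_0$ is a large absolute constant. The *certificate* of a batch of at least $s$ plays of one setting is their mean reward minus $\eta$. To *test* $(x,a)$ is to play $a$ on $s$ arrivals of $x$ and form the certificate. An unfinished test gives no certificate.

**Step 1 (Count; one stage).** Let $h(x)$ be the number of arrivals of $x$, and put $\kappa(x)=\lfloor h(x)/(16s)\rfloor$. Call $x$ *frequent* if $\kappa(x)\ge1$, and *rare* otherwise.

**Step 2 (Mark; $\lceil 2+C_0L\rceil$ stages).** For every $a$ and every frequent $x\in E_a$, mark $(x,a)$ independently with probability $p(x)=\min\{1,\kappa(x)/N\}$. Test the marked pairs, taking the settings at each context in increasing order. Let $\rho_a(t)$ be the largest of $0$ and the resulting certificates of $a$ in row $t$.

**Step 3 (Book; one stage).** Process $a=1,\dots,N$ in turn. Let $F_a$ be the set of frequent $x\in E_a$ that have been booked by fewer than $\kappa(x)$ earlier settings. Setting $a$ books the following contexts, each at most once.

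- In each column $g$ that meets $F_a$, it books a context attaining $\gamma_a(g)=\max\{\rho_a(t):(t,g)\in F_a\}$.
- In each row $t$, it books the $J$ contexts $(t,g)\in F_a$ with the smallest $\gamma_a(g)$, or all of them if there are fewer than $J$.

Then test all booked pairs.

**Step 4 (Fit; one stage).** Give the settings distinct pairs $(i_a,j_a)\in\{1,\dots,I\}\times\{1,\dots,J\}$. Give each row an independent uniform label in $\{1,\dots,I\}$, and each column one in $\{1,\dots,J\}$. Let $T_a$ be the set of rows labeled $i_a$, and $G_a$ the set of columns labeled $j_a$. Let $Q_a$ be the set of rare contexts in $E_a\cap(T_a\times G_a)$. These sets are disjoint.

Play $a$ on $Q_a$. Let $f_a$ be a least-squares fit to these rewards among the functions $\min\{u(t),v(g)\}$ on $T_a\times G_a$ whose parameters lie in $\{0,1/\tau,\dots,1\}$.

**Step 5 (Certify; one stage).** Play $a$ on $Q_a$ again. For each row $t$ and each value $y$ taken by $f_a$ on that row of $Q_a$, put
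$$S_a(t,y)=\{x\in Q_a\text{ in row }t: f_a(x)\ge y\}.$$
If this set receives at least $s$ plays in this stage, form their certificate. Let $\lambda_a(t)$ be the largest of $0$ and these certificates in row $t$. Setting $a$ now ranks all rows by decreasing $\lambda_a$.

**Step 6 (Probe; $\lceil\log_2(m+1)\rceil$ stages).** Each pair $(g,a)$ runs a binary search, starting from $\mathrm{lo}=0$ and $\mathrm{hi}=m+1$. At the start of a stage, if $\mathrm{hi}-\mathrm{lo}>1$, the pair sets $i=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and opens the *request*
$$\{(t,g)\in E_a: t\text{ is among the first }i\text{ rows in the ranking of }a\}.$$
Whenever the current context lies in an open request, the device serves one such request by playing its setting. A request closes after $s$ servings and yields a certificate. At the end of the stage, the pair sets $\mathrm{hi}=i$ if its request closed. Otherwise it sets $\mathrm{lo}=i$ and *abandons* the request.

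**Output.** The estimate $\hat v_a(g)$ is the largest of $0$ and the certificates of $a$ in column $g$ from Steps 3 and 6.

The procedure ROWS exchanges the two coordinates and outputs estimates $\hat u_a(t)$.

> **Algorithm: Bottleneck-Oriented Contextual Learning**
>
> **Input:** $K$; sets $\mathcal A,\mathcal T,\mathcal G$.
>
> **Initialization:** $E_a=\mathcal T\times\mathcal G$ for all $a$.
>
> **Repeat** for phases $j=1,2,\dots$, stopping after round $K$:
>
> 1. Set $\eta_j=2^{-j}$ and $\tau_j=\lceil 2^j\sqrt{LNDK}\,\rceil$.
> 2. Run COLUMNS and then ROWS with inputs $\eta_j$, $\tau_j$ and $(E_a)$.
> 3. Put $\hat\pi(t,g,a)=\min\{\hat u_a(t),\hat v_a(g)\}$.
> 4. At each $x$, keep only those allowed settings whose $\hat\pi(x,\cdot)$ is within $6\eta_j$ of the largest value among allowed settings.

### 2.2. Analysis of Bottleneck-Oriented Contextual Learning

Lemmas 1–4 concern one call of COLUMNS, with fixed inputs and $\tau\le K$. The *weight* of a set $S$ of contexts is $w(S)=\tau\mu(S)$. We will bound the weight of the set on which the optimal setting is underestimated:
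$$U=\{x=(t,g):\ x\in E_{a^*(x)},\ \ \pi^*(x)>\hat v_{a^*(x)}(g)+6\eta\}.$$

Let $O_a$ be the set of rare $x\in E_a$ with $a^*(x)=a$. A *row slice* of $O_a$ consists of its contexts in one row for which $\pi^*$ exceeds some threshold. Column slices are defined in the same way. Put $d_a=|T_a|+|G_a|$.

**Lemma 1.** *If $C_0$ is large enough, there is an event $\Omega$ of probability at least $1-K^{-2}$ on which the following hold.*

1. *Each frequent $x$ arrives at least $\kappa(x)s$ times in every stage and has $w(x)\le66\kappa(x)s$. Each rare $x$ has $w(x)\le34s$. All tests finish.*
2. *Each certificate of a setting $a$ lies in $[\bar\pi-2\eta,\bar\pi]$. In Steps 2, 3 and 6, $\bar\pi$ is the average of $\pi(\cdot,a)$ over the batch. In Step 5, it is the $w$-weighted average over $S_a(t,y)$, and every such set of weight at least $4s$ yields a certificate.*
3. *For every $a$, $\sum_{x\in Q_a}w(x)(f_a(x)-\pi(x,a))^2\le CLd_a$.*
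4. *Every row slice $S$ and every column slice $S'$ of $O_a$ satisfy*
$$w(S)\le2J\,w\big(S\cap(\mathcal T\times G_a)\big)+CJsL,\qquad w(S')\le2I\,w\big(S'\cap(T_a\times\mathcal G)\big)+CIsL.$$

*Proof:* We use $O(LNmn)$ events, each of which fails with probability at most $2e^{-C_0L/4}$, and take a union bound.

(1) By Chernoff bounds, the number of arrivals of $x$ in a stage lies in $[w(x)/2-s,\,2w(x)+s]$. Hence $w(x)\le2h(x)+2s$, which gives both weight bounds. Every stage also has at least $(h(x)-5s)/4$ arrivals of $x$, and this is at least $h(x)/16$ when $x$ is frequent.

The number of marks at $x$ has mean at most $\kappa(x)$, so by a Chernoff bound it is at most $2\kappa(x)+C_0L$. The number of bookings at $x$ is at most $\kappa(x)$. Thus all tests finish.

(2) In Steps 2, 3 and 6, apply the Azuma–Hoeffding inequality to the $s$ plays of the batch. In Step 5, the sets are fixed before the stage begins. Given the number of arrivals in a set, its rewards are i.i.d. with mean $\bar\pi$, so Hoeffding's inequality applies. As in (1), a set $S$ has at least $w(S)/2-s$ arrivals.

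(3) Assume $Q_a\neq\emptyset$. For a candidate $f$, let $e(f)=\sum_{Q_a}w(x)(f(x)-\pi(x,a))^2$. In a round with reward $Y$, the excess loss
$$\mathbf 1_{Q_a}(x)\big[(f(x)-Y)^2-(\pi(x,a)-Y)^2\big]$$
has absolute value at most $1$, mean $e(f)/\tau$, and second moment at most $4e(f)/\tau$. There are at most $(\tau+1)^{d_a}\le e^{Ld_a}$ candidates. By Bernstein's inequality, the total excess loss is within $e(f)/2+CLd_a$ of $e(f)$ for all of them at once. Rounding the true parameters gives a candidate with $e(f)\le1$. Hence the minimizer has $e(f_a)\le CLd_a$.

(4) Condition on an outcome of Step 1 for which all rare contexts have weight at most $34s$. There are at most $2mn$ nonempty slices, and they are fixed before the labels are drawn. For a row slice $S$, the weight of $S\cap(\mathcal T\times G_a)$ is a sum of independent terms in $[0,34s]$, with mean $w(S)/J$. If this mean exceeds $CsL$, a Chernoff bound shows that the sum is at least half its mean. Otherwise the claim is trivial. Column slices are symmetric. ∎

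By part 2 and (1), on $\Omega$ we have
$$\rho_a(t)\le u_a(t),\qquad\lambda_a(t)\le u_a(t),\qquad\hat v_a(g)\le v_a(g).\tag{3}$$

**Lemma 2.** *The frequent contexts in $U$ form a set $U_{\rm freq}$ with $\mathbb E[\mathbf 1_\Omega\,w(U_{\rm freq})]\le CsND$.*

*Proof:* Any $x\in U_{\rm freq}$ outside $F_{a^*(x)}$ has been booked $\kappa(x)$ times. There are at most $N(n+mJ)\le2ND$ bookings. On $\Omega$, these contexts therefore have total weight at most $132sND$.

For the remaining contexts, fix $a$. For each column $g'$, list the frequent contexts of $E_a$ whose row $t$ satisfies $(t,g')\in F_a$. Sort the list by decreasing $\pi(\cdot,a)$, breaking ties by a fixed rule. Let $Z_a(g')$ be the sum of $p$ over the entries that precede the first entry marked for $a$, or over all entries if none is marked.

Given Step 1, the set $F_a$ depends only on the marks and Step 2 tests of earlier settings. Those tests have priority over the tests of $a$, so $F_a$ is independent of the marks of $a$. If the entries of the list have marking probabilities $p_1,p_2,\dots$, then
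$$\mathbb E[Z_a(g')\mid\text{Step 1},F_a]=\sum_ip_i\prod_{l\le i}(1-p_l)\le1.\tag{4}$$

Now work on $\Omega$, and let $x=(t,g)\in U\cap F_a$ have $a^*(x)=a$. The booking in column $g$ and (3) give
$$\hat v_a(g)\ge\min\{\gamma_a(g),v_a(g)\}-2\eta.$$
Since $x\in U$ and $\pi(x,a)\le v_a(g)$, it follows that $\pi(x,a)>\gamma_a(g)+4\eta$.

Setting $a$ did not book $x$, since otherwise $\hat v_a(g)\ge\pi(x,a)-2\eta$. It therefore booked $J$ contexts $(t,g')\in F_a$ with $\gamma_a(g')\le\gamma_a(g)$. For each of these columns $g'$, the context $x$ is on the list of $g'$, and every marked entry $x'$ of that list has
$$\pi(x',a)\le\gamma_a(g')+2\eta<\pi(x,a).$$
So $x$ contributes $p(x)$ to $Z_a(g')$ for at least $J$ columns $g'$.

In particular, $x$ is unmarked for $a$. Hence $p(x)<1$, so $\kappa(x)=Np(x)$ and $w(x)\le66sNp(x)$. The total weight of all such $x$ is thus at most $(66sN/J)\sum_{g'}Z_a(g')$. By (4) and (2), this has expectation at most $66sNn/J\le66sD$. Summing over $a$ completes the proof. ∎

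The next lemma handles competition among requests without any estimate of $\mu$.

**Lemma 3.** *Let $W$ be the union of all abandoned requests. Then $\mathbb E\,w(W)\le CsLNn$. On $\Omega$, every $(t,g)\in E_a\setminus W$ satisfies*
$$\hat v_a(g)\ge\min\Big\{v_a(g),\ \min_{t'}u_a(t')\Big\}-2\eta,\tag{5}$$
*where $t'$ ranges over the rows that $a$ ranks no later than $t$.*

*Proof:* Within a stage, the union of the open requests can only shrink. Given the past, its $\mu$-measure is the probability that the next round is a serving. A stage has at most $Nns$ servings. Hence the union of the requests abandoned in that stage has expected measure at most $Nns/\tau$. Summing over stages gives the first claim.

The search of $(g,a)$ ends with $\mathrm{hi}=\mathrm{lo}+1$. If $(t,g)\in E_a\setminus W$, then the rank of $t$ exceeds $\mathrm{lo}$. Thus $\mathrm{hi}\le m$, and the request for the first $\mathrm{hi}$ rows closed. All of its servings were in rows ranked no later than $t$, so Lemma 1(2) gives (5). ∎

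**Lemma 4.** *The rare contexts in $U$ form a set $U_{\rm rare}$ with $\mathbb E[\mathbf 1_\Omega\,w(U_{\rm rare})]\le CsLND$.*

*Proof:* Work on $\Omega$ and fix $a$. We pass from the block $T_a\times G_a$ to the full rows in $T_a$, and then to all rows.

*The block.* For $t\in T_a$, let $e_t$ be the contribution of row $t$ to the sum in Lemma 1(3), and put $z_t=4s+e_t/\eta^2$. We claim that
$$w\{x\in Q_a\text{ in row }t:\ \pi(x,a)>\lambda_a(t)+4\eta\}\le2z_t.\tag{6}$$
This is trivial if row $t$ of $Q_a$ has weight below $z_t$. Otherwise, take the largest $y$ with $w(S_a(t,y))\ge z_t$. By Cauchy–Schwarz, the weighted average of $\pi(\cdot,a)$ on this set is at least $y-\sqrt{e_t/z_t}\ge y-\eta$. Hence $\lambda_a(t)\ge y-3\eta$.

A context counted in (6) therefore has $\pi(x,a)>y+\eta$. So either $f_a(x)>y$ or $|f_a(x)-\pi(x,a)|>\eta$. Contexts of the first kind have total weight below $z_t$, by the choice of $y$. Those of the second kind have total weight at most $e_t/\eta^2$. This proves (6). By Lemma 1(3), $\sum_{t\in T_a}z_t\le Csd_a$.

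*The rows in $T_a$.* The set
$$V_a=\{(t,g)\in O_a:\ t\in T_a,\ \pi^*(t,g)>\lambda_a(t)+4\eta\}$$
is a union of $|T_a|$ row slices. Its part in $\mathcal T\times G_a$ is bounded by (6). Lemma 1(4) therefore gives $w(V_a)\le CJsLd_a$.

*All rows.* By (3) and (5), every $(t,g)\in E_a\setminus W$ has
$$\hat v_a(g)\ge\min\{v_a(g),\lambda_a(t)\}-2\eta.$$
Since $\pi^*(t,g)\le v_a(g)$ on $O_a$, it follows that
$$U\cap O_a\cap(T_a\times\mathcal G)\subseteq V_a\cup(W\cap O_a).$$
The set $U\cap O_a$ is a union of $n$ column slices. By Lemma 1(4),
$$w(U\cap O_a)\le CIJsLd_a+2I\,w(W\cap O_a)+CnIsL.$$
The sets $O_a$ are disjoint, so $W$ is counted only once when we sum over $a$. Also $\mathbb Ed_a=m/I+n/J$. With Lemma 3, the expected total is at most $CsLN(mJ+nI)$, and (2) finishes the proof. ∎

**Theorem 1.** *For i.i.d. contexts and a known horizon $K$, there is an algorithm such that, for every $\mu$ and all rewards of the form (1),*
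$$R(K)\le CL^{5/2}\sqrt{NMK}.$$

*Proof:* Suppose first that $mn\le D$. In each context run Tsallis-INF, whose regret after any number $k$ of rounds is $O(\sqrt{Nk})$ [2]. By Cauchy–Schwarz, the total is $O(\sqrt{NmnK})$.

Otherwise $M=D$, and we use the algorithm of Section 2.1. It starts $O(L)$ phases, and every completed phase has $\tau_j\le K$. The event $\Omega$ fails in some call of a completed phase with probability at most $2/K$, which costs at most $2$ in regret. We now count regret only when there is no such failure. Then $\hat\pi\le\pi$ in every completed phase, by (3) and its analog for ROWS.

Say that $x$ is *lost in phase $j$* if $j$ is the first phase with $\hat\pi(x,a^*(x))<\pi^*(x)-6\eta_j$. Suppose that $x$ is not lost in phases $1,\dots,j$. By induction, $a^*(x)$ survives these phases, since no estimate at $x$ exceeds $\pi^*(x)$. Every setting that survives phase $j$ at $x$ then has
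$$\pi(x,a)\ge\hat\pi(x,a)\ge\pi^*(x)-12\eta_j.$$
With $\eta_0=1$, the bound $\pi(x,a)\ge\pi^*(x)-12\eta_j$ also holds for $j=0$.

A round of phase $j$ whose context was not lost earlier therefore costs at most $24\eta_j$. Such rounds cost at most $CL\tau_j\eta_j\le CL^{3/2}\sqrt{NDK}$ per phase.

Allowed sets only shrink. Hence a context lost in phase $j$ costs at most $24\eta_j$ at each later arrival. It also belongs to the set $U$ of one of the two calls in that phase. By Lemmas 2 and 4, each of these sets satisfies
$$\mathbb E[\mathbf 1_\Omega\,\mu(U)]\le\frac{CL^2ND}{\eta_j^2\tau_j}.\tag{7}$$
Later contexts are independent of that phase. The contexts lost in phase $j$ thus have expected cost at most
$$\frac{CKL^2ND}{\eta_j\tau_j}\le CL^{3/2}\sqrt{NDK}.$$
Summing over the $O(L)$ phases proves the theorem. ∎

**Corollary 1.** *Suppose in addition that, for each $a$, the device knows orderings of $\mathcal T$ and $\mathcal G$ along which $u_a$ and $v_a$ are nonincreasing. Then it can achieve $R(K)\le CL^{5/2}\sqrt{N(m+n)K}$.*

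*Proof:* Run only Step 6, with the given rankings. By (5), $U\subseteq W$ on $\Omega$. Lemma 3 then gives (7) with $m+n$ in place of $D$. Make the same replacement in $\tau_j$ and in the proof of Theorem 1. ∎

### 2.3. A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $m$, $n$, $K$ and $N\ge2$, every algorithm has*
$$R(K)\ge c_0\min\{K,\sqrt{NMK}\}$$
*for some law $\mu$ and some rewards of the form (1). This holds even if $\mu$ is known.*

*Proof:* Assume $m\le n$. We first construct a set $X$ of at least $M/14$ contexts, divided into blocks of size at most $N/2$. Call $\sigma:X\to\mathcal A\cup\{\varnothing\}$ *valid* if no setting occurs twice in a block. The construction will ensure that, for every valid $\sigma$ and $0<\Delta\le1/8$, the rewards
$$\pi(x,a)=\tfrac12+\Delta\mathbf 1\{\sigma(x)=a\},\qquad x\in X,\tag{8}$$
have the form (1).

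One choice of $X$ is a single row with singleton blocks. Here we take $u_a\equiv1$, and $|X|=n$.

For a second choice, let $d=\lceil\sqrt{2mn/N}\,\rceil$. If $d>m$, then $Nmn<2n^2$, so $M\le4n$ and the first choice suffices. If $d\le m$, take $d$ rectangular blocks of size $\lfloor m/d\rfloor\times\lfloor n/d\rfloor$ that share no rows or columns. Whenever $\sigma(t,g)=a$, set $u_a(t)=v_a(g)=\frac12+\Delta$. Set all other parameters to $\frac12$. This realizes (8), and
$$|X|\ge\frac{mn}{4d}\ge\frac1{12}\min\{mn,\sqrt{Nmn}\}.$$
Since $M\le2n+\min\{mn,\sqrt{Nmn}\}$, the larger choice has $|X|\ge M/14$.

Let $\mu$ be uniform on $X$, and let $\sigma$ be uniform among the valid maps into $\mathcal A$. Fix $x\in X$. Condition on the context sequence, in which $x$ occurs $k_x$ times, and on $\sigma$ outside $x$. Then $\sigma(x)$ is uniform on a set $\mathcal A'$ of at least $\max\{2,N/2\}$ settings.

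Let $P_a$ be the law of the interaction when $\sigma(x)=a$, and $P_\varnothing$ the law when $\sigma(x)=\varnothing$. Let $\nu_a$ count the plays of $a$ at $x$. The chain rule gives $\mathrm{KL}(P_\varnothing\|P_a)\le4\Delta^2\mathbb E_\varnothing\nu_a$. By the inequalities of Pinsker and Jensen,
$$\frac1{|\mathcal A'|}\sum_{a\in\mathcal A'}\mathbb E_a\nu_a\le\frac{k_x}{|\mathcal A'|}+k_x\Delta\sqrt{\frac{2k_x}{|\mathcal A'|}}\le\frac{k_x}2+\frac{2\Delta k_x^{3/2}}{\sqrt N}.$$

Put $\bar k=K/|X|$. Since $k_x$ is binomial with mean $\bar k$, Cauchy–Schwarz gives $\mathbb Ek_x^{3/2}\le\bar k\sqrt{\bar k+1}$. Choose
$$\Delta=\tfrac18\min\Big\{1,\sqrt{N/(\bar k+1)}\Big\}.$$
The expected regret at $x$ is then at least $\Delta\bar k/4$, and the total is at least $\Delta K/4$. If $\bar k\le1$, then $\Delta=1/8$. Otherwise $\bar k+1\le2\bar k\le28K/M$. Both cases give the claim. ∎

## 3. COMPARISON WITH EQUAL-QUOTA EXPLORATION

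The exploration stage of [1] gives every setting the same quota of samples in every context. Could one keep this design and exploit (1) only through a better estimator?

The *loss* of a policy $\hat a:\mathcal T\times\mathcal G\to\mathcal A$ is $\mathbb E_{x\sim\mu}[\pi^*(x)-\pi(x,\hat a(x))]$. Without any structure, a quota of $C\Delta^{-2}\ln N$ gives expected loss below $\Delta/2$. We show that (1) can fail to reduce this quota by more than a subpolynomial factor.

**Theorem 3.** *Let $r$ be a sufficiently large integer, $q=2^{r^2}+1$ and $m=n=N=q^r$. There is a set $X$ of at least $n^2e^{-Cr^2}$ contexts with the following property. Let $\mu$ be uniform on $X$, let $0<\Delta\le1/4$, and let $c\le1/(16q\Delta^2)$. Any rule that chooses a policy from $c$ independent rewards of each pair in $X\times\mathcal A$ has expected loss at least $\Delta/2$ for some rewards of the form (1).*

*Proof:* *The contexts.* Behrend [14] showed that $\{1,\dots,k\}$ has a subset of size at least $ke^{-C\sqrt{\ln k}}$ with no nontrivial three-term progression. Take such a set $B\subseteq\{1,\dots,(q-1)/2\}$. It has no nontrivial progression modulo $q$ either, and $\beta=|B|$ satisfies $qe^{-Cr}\le\beta\le q/2$. Identify both $\mathcal T$ and $\mathcal G$ with $\mathbb Z_q^r$, and put
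$$X=\{(z-b,\,z+b):z\in\mathbb Z_q^r,\ b\in B^r\}.$$
Since $q$ is odd, each context determines $z$ and $b$. Thus $|X|=n\beta^r$.

*A hidden matching.* For each word $\omega$ over $B$ of length less than $r$, draw an independent uniform $\zeta(\omega)\in\mathbb Z_q$. Define $z(b)_i=\zeta(b_1\cdots b_{i-1})$ and
$$H=\{(z(b)-b,\,z(b)+b):b\in B^r\}.$$
Then $|H|=\beta^r$, and each $x\in X$ lies in $H$ with probability $1/n$.

Suppose that $b\neq b'$ first differ at coordinate $i$, so that $z(b)_i=z(b')_i$. For $t=z(b)-b$ and $g=z(b')+b'$, we have $(g_i-t_i)/2=(b_i+b'_i)/2\notin B$. Hence $(t,g)\notin X$. The rows and columns of $H$ therefore span no other context of $X$.

Take independent copies $H_a$, one for each setting. Let $u_a$ and $v_a$ equal $\frac12+\Delta$ on the rows and columns of $H_a$, and $\frac12$ elsewhere. On $X$, this gives $\pi(x,a)=\frac12+\Delta\mathbf 1\{x\in H_a\}$.

*Overlaps.* Let $Z=|H\cap H'|$ for an independent copy $H'$. Then $Z$ has the law of $Z_r$ in the following recursion. We have $Z_0=1$. With probability $1/q$, $Z_{i+1}$ is a sum of $\beta$ independent copies of $Z_i$, and otherwise it is $0$.

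Put $\delta=1/(4q)$ and $\varphi_i=\mathbb Ee^{2\delta Z_i}-1$. Then $\varphi_0\le1/q$, and by induction
$$\varphi_{i+1}=\frac{(1+\varphi_i)^\beta-1}{q}\le\frac{2\beta\varphi_i}q\le\varphi_i.$$
Using $ye^y\le e^{2y}-1$ for $y\ge0$, we obtain
$$\mathbb Ee^{\delta Z}\le1+1/q,\qquad\mathbb E[Ze^{\delta Z}]\le4.\tag{9}$$

*The posterior.* Consider the data of one setting, and let $P_0$ be the law under which all its rewards are fair coins. Let $\Lambda_H$ be the likelihood ratio of $H$ against $P_0$. Put $\Lambda=\mathbb E_H\Lambda_H$ and $\Lambda^x=\mathbb E_H[\mathbf 1\{x\in H\}\Lambda_H]$. The posterior probability that $x\in H$ is $\psi(x)=\Lambda^x/\Lambda$, and $\sum_x\psi(x)=\beta^r$. Moreover,
$$\mathbb E_0[\Lambda_H\Lambda_{H'}]=(1+4\Delta^2)^{cZ}\le e^{\delta Z}.$$
By (9), $\mathrm{Var}_0\Lambda\le1/q$ and $\sum_x\mathbb E_0(\Lambda^x)^2\le4$. The actual law of the data is $\Lambda\,dP_0$. Chebyshev's inequality and a change of measure therefore give
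$$P(\Lambda<\tfrac12)\le\frac2q,\qquad\mathbb E\Big[\mathbf 1\{\Lambda\ge\tfrac12\}\sum_x\psi(x)^2\Big]\le8.\tag{10}$$

The settings are independent, so the posterior of $H_a$ depends only on the data of $a$. Write $\psi_a$ and $\Lambda_a$ for its copies of $\psi$ and $\Lambda$. For each $x$,
$$\max_a\psi_a(x)\le\sum_a\psi_a(x)\mathbf 1\{\Lambda_a<\tfrac12\}+\Big(\sum_a\psi_a(x)^2\mathbf 1\{\Lambda_a\ge\tfrac12\}\Big)^{1/2}.$$
Average over $x$, and use (10), Jensen's inequality and $|X|=N\beta^r$. For any rule and $x\sim\mu$, this gives
$$P\big(x\in H_{\hat a(x)}\big)\le\frac2q+\sqrt{\frac8{\beta^r}},$$
which is at most $0.1$ for large $r$. On the other hand, $x$ lies in some $H_a$ with probability $1-(1-1/n)^n>0.6$. The expected loss, averaged over the instances, is therefore at least $\Delta/2$. ∎

Here $r^2=O((\ln n)^{2/3})$. Equal quotas thus need $cN|X|\ge n^{3-o(1)}/\Delta^2$ attempts to guarantee expected loss below $\Delta/2$.

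In contrast, the policy used by the algorithm of Theorem 1 in a uniformly random round has expected loss $R(K)/K$. For $m=n=N$, it reaches the same target with $\tilde O(n^{5/2}/\Delta^2)$ attempts. This comparison concerns the quota samples alone. It does not cover rules that also learn from adaptively chosen exploitation rounds.

## 4. CONCLUSIONS

When the worse of two resources sets the recognition rate and the contexts are i.i.d., the effective number of contexts is $\min\{mn,\ m+n+\sqrt{Nmn}\}$, up to logarithmic factors. Our algorithm attains this by spending part of its exploration on finding good levels of one resource, which it then uses to probe the other.

The guarantees are statistical: we do not claim that the fit in Step 4 can be computed in polynomial time. We also leave open whether the same rate holds for arbitrary context sequences, whether independence of contention and congestion lowers it, and what the rate is for three or more resources in series.
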